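\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mts}{\texttt{mTS}}
\newcommand{\umts}{\texttt{umTS}}

\title{A Short Proof of the Regret Bounds for\\ Non-Stationary Latent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender must track user preferences that it cannot see and that change over time. \citet{hong20b} modeled this task as a non-stationary latent bandit and bounded the Bayes regret of Thompson sampling, both when the model is known and when it is uncertain. We give one short proof of both bounds. The idea is to reweight each round to the event that the sampled latent state is the true one. With a known model, the regret is then exactly the expected weighted sum of the agent's prediction errors, and a single application of Jensen's inequality bounds this sum. The proof uses no confidence sets, sliding windows, or information ratios. It also gives $\sqrt{n}$ in place of the original factor $n^{2/3}$.
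\end{abstract}

\section{Introduction}
\label{sec:introduction}

How a user responds to a recommendation depends on a \emph{latent state}, such as a current taste or task. The system sees only the responses, and the state may change while the system is still inferring it.

\citet{hong20b} formalized this problem as a \emph{non-stationary latent bandit}, where the state is a Markov chain on a finite set $\Sset$. They proposed two versions of Thompson sampling \citep{thompson33}, \mts{} for a known model and \umts{} for an uncertain one. Their Theorems~1 and~2 bound the Bayes regret of these algorithms over $n$ rounds by
\begin{align}
  \mathcal{O}\Big(n^{2/3} \sqrt{|\Sset| \tilde{L} \log n}\Big)
  \qquad \text{and} \qquad
  \mathcal{O}\Big(\delta n + \varepsilon n + n^{2/3} \sqrt{|\Sset| \tilde{L} \log n}\Big)\,.
  \label{eq:original}
\end{align}
Here $\tilde{L}$ bounds the expected number of stationary segments, and $\varepsilon, \delta$ measure the uncertainty in the reward model.

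We know of two earlier routes to such bounds. The original one designs a sliding-window upper confidence bound (UCB) algorithm, analyzes its confidence sets, and transfers the result to Thompson sampling. The shorter one is the information-theoretic analysis of \citet{min23}, which can be specialized to \mts{} and already yields a $\sqrt{n}$ rate. It compares the regret of each round with the information gained in that round, and then bounds the total information by an entropy.

Our proof avoids both intermediaries. It consists of an identity for the regret, \eqref{eq:identity}, and a union bound over state sequences, \eqref{eq:jensen}. Model uncertainty costs one more triangle inequality. We obtain both bounds in \eqref{eq:original} with $\sqrt{n}$ in place of $n^{2/3}$ and with explicit constants. We also repair the step of the original proof that counts segments under a Dirichlet prior.

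Sections~\ref{sec:setting} and~\ref{sec:algorithms} recall the problem and the algorithms. Section~\ref{sec:analysis} derives the identity and states the bounds. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusions} concludes. The remaining proofs are in Appendix~\ref{sec:proofs}.

\section{Setting}
\label{sec:setting}

We use the model and notation of \citet{hong20b}. The latent states follow $S_1 \sim P_1$ and $S_{t + 1} \sim P(\cdot \mid S_t; \phi_*)$, regardless of what the agent does. In round $t \in [n]$, the agent sees a context $X_t$, takes an action $A_t \in [K]$, and receives a reward $R_t \sim P(\cdot \mid A_t, X_t, S_t; \theta_*)$. Its history is $\mathcal{H}_t = (X_\ell, A_\ell, R_\ell)_{\ell < t}$. The context $X_t$ may depend arbitrarily on $\mathcal{H}_t$ and on outside randomness, but it reveals nothing further about the hidden variables.

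The reward distribution $P(\cdot \mid a, x, s; \theta)$ has mean $\mu(a, x, s; \theta) \in [0, 1]$,\footnote{\citet{hong20b} use this normalization implicitly, when they bound the regret and the prediction error of one round by $1$. Any other bounded range reduces to it by rescaling.} and a draw $R$ from it satisfies
\begin{align}
  \E \exp\big[\lambda (R - \mu(a, x, s; \theta))\big] \leq \exp[\sigma^2 \lambda^2 / 2]
  \qquad \text{for all } \lambda \geq 0\,.
  \label{eq:noise}
\end{align}
Let $\mu_t = \mu(A_t, X_t, S_t; \theta_*)$ and $\mu_{t, *} = \max_a \mu(a, X_t, S_t; \theta_*)$. The \emph{Bayes regret} is
\begin{align*}
  \BR = \sum_{t = 1}^n \E[\mu_{t, *} - \mu_t]\,.
\end{align*}
It is written $\BR(n; \theta_*, \phi_*)$ when the model is fixed, and $\BR(n)$ when the expectation also covers a model drawn from a prior, $(\theta_*, \phi_*) \sim P_1$.

A state sequence $s_{1:n}$ has $L(s_{1:n}) = 1 + \sum_{t < n} \ind{s_{t + 1} \neq s_t}$ stationary segments, and we write $L = L(S_{1:n})$. Throughout, $n \geq 3$ and logarithms are natural.

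\section{Model-Based Thompson Sampling}
\label{sec:algorithms}

Let $P_t$ be the posterior of $(S_t, \theta_*)$ given $\mathcal{H}_t$, and let $P_t(s)$ be its marginal over states. In round $t$, algorithm \umts{} draws a state and a model, and acts greedily for them:
\begin{align*}
  (B_t, \theta_t) \sim P_t\,, \qquad
  A_t \in \arg\max_a \mu(a, X_t, B_t; \theta_t)\,.
\end{align*}
Algorithm \mts{} is the special case where the prior over models is a point mass, so that $\theta_t = \theta_*$. We therefore analyze the two together. As in \eqref{eq:original}, posterior sampling is exact.

Let $\F_t$ consist of $\mathcal{H}_t$, $X_t$, and the earlier draws $(B_\ell, \theta_\ell)_{\ell < t}$. The context and the earlier draws do not alter the posterior, because their probabilities depend only on observed data and cancel in Bayes' rule. Hence
\begin{align}
  \text{given $\F_t$, the pairs $(B_t, \theta_t)$ and $(S_t, \theta_*)$ are independent, each with law $P_t$.}
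  \label{eq:iid}
\end{align}
We write $\E_t[\cdot] = \E[\cdot \mid \F_t, B_t, \theta_t]$ for the expectation given all that the agent knows just before it sees $R_t$.

\section{Analysis}
\label{sec:analysis}

We define two random variables in Section~\ref{sec:weights}, express the regret through them in Section~\ref{sec:decomposition}, and state the resulting bounds in Section~\ref{sec:bounds}.

\subsection{Weights and Prediction Errors}
\label{sec:weights}

The \emph{weight} of a state $s$ in round $t$, and the weight of the true state, are
\begin{align*}
  W_t(s) = \frac{\ind{B_t = s}}{P_t(B_t)}\,, \qquad W_t = W_t(S_t)\,.
\end{align*}
By \eqref{eq:iid}, if we fix either pair and its state is $s$, then the other pair has state $s$ with probability $P_t(s)$. Therefore
\begin{align}
  \E_t[W_t] = \E[W_t \mid \F_t, S_t, \theta_*] = 1\,, \qquad
  \E[W_t^2 \mid \F_t] = \sum_{s :\, P_t(s) > 0} \frac{P_t(s)^2}{P_t(s)^2} \leq |\Sset|\,.
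  \label{eq:weights}
\end{align}

The \emph{prediction error} is $Y_t = R_t - \E_t[R_t]$. With $v = \sigma^2 + 1/4$, it satisfies
\begin{align}
  \E_t \exp\big[\lambda Y_t - v \lambda^2 / 2\big] \leq 1
  \qquad \text{for any $\lambda \geq 0$ determined by $(\F_t, B_t, \theta_t)$.}
  \label{eq:error}
\end{align}
To see this, write $Y_t = (R_t - \mu_t) + (\mu_t - \E_t[\mu_t])$. Condition also on $(S_t, \theta_*)$ and apply \eqref{eq:noise} to the first part. To the second part apply Hoeffding's lemma, which says that $\E e^{\lambda (\xi - \E \xi)} \leq e^{\lambda^2 / 8}$ for any random variable $\xi \in [0, 1]$ \citep[Lemma~2.2]{boucheron13}.

\subsection{Regret Decomposition}
\label{sec:decomposition}

Let $U_t = \mu(A_t, X_t, B_t; \theta_t)$ be the optimal mean reward according to the agent's draw.

\begin{proposition}
\label{prop:decomposition}
For both \mts{} and \umts,
\begin{align*}
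  \BR = \sum_{t = 1}^n \E[W_t Y_t] + \sum_{t = 1}^n \E[W_t (U_t - \mu_t)]\,.
\end{align*}
\end{proposition}

\begin{proof}
In every round,
\begin{align}
  \E[\mu_{t, *} - \mu_t]
  = \E\big[U_t - \E_t[R_t]\big]
  = \E\big[W_t (U_t - \E_t[R_t])\big]
  = \E[W_t Y_t] + \E[W_t (U_t - \mu_t)]\,.
  \label{eq:identity}
\end{align}
The first equality holds because $U_t$ and $\mu_{t, *}$ have the same law, by \eqref{eq:iid}. The second holds because $\E_t[W_t] = 1$ and the other factor is determined by $(\F_t, B_t, \theta_t)$. The third uses $\E[W_t R_t] = \E[W_t \mu_t]$, which follows by conditioning on $(\F_t, B_t, \theta_t, S_t, \theta_*)$.\footnote{All terms are integrable. Under this conditioning, \eqref{eq:noise} bounds the mean of $|R_t - \mu_t|$ by $2 e^{\sigma^2 / 2}$, and $\E[W_t] = 1$.}
\end{proof}

The weight $W_t$ vanishes unless $B_t = S_t$. So the second sum compares two reward models in the same state, and it is zero when the model is known. The whole cost of tracking the state is in the first sum.

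\subsection{Regret Bounds}
\label{sec:bounds}

Along any \emph{fixed} sequence $s_{1:n}$, the terms $W_t(s_t) Y_t$ are martingale differences. The first sum in Proposition~\ref{prop:decomposition} can be positive only because $S_{1:n}$ is correlated with the errors. This effect is small, because few sequences have few segments.

\begin{lemma}
\label{lem:main}
If $|\Sset| \leq n$, then $\displaystyle \sum_{t = 1}^n \E[W_t Y_t] \leq \sqrt{(1 + 4 \sigma^2)\, |\Sset|\, \E[L]\, n \log n}$.
\end{lemma}

The bound for a known model follows at once.

\begin{theorem}
\label{thm:known}
Fix $\theta_*, \phi_*$, and put $p = 1 - \min_s P(s \mid s; \phi_*)$ and $\tilde{L} = 1 + p n$. Then \mts{} satisfies
\begin{align*}
  \BR(n; \theta_*, \phi_*) \leq \sqrt{(1 + 4 \sigma^2)\, |\Sset|\, \tilde{L}\, n \log n}\,.
\end{align*}
\end{theorem}

For an uncertain model, let $\bar{\mu}(a, x, s) = \E[\mu(a, x, s; \theta_*)]$ be the prior mean reward.

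\begin{theorem}
\label{thm:uncertain}
Let the rows of $\phi_*$ be independent, with $\phi_{*, s} \sim \mathsf{Dir}((\alpha_{s, s'})_{s' \in \Sset})$. Put $p = 1 - \min_s \alpha_{s, s} / \sum_{s'} \alpha_{s, s'}$ and $\tilde{L} = 1 + p n$. Suppose that $\theta_*$ lies in
\begin{align*}
  \Theta_\varepsilon = \{\theta : |\mu(a, x, s; \theta) - \bar{\mu}(a, x, s)| \leq \varepsilon \text{ for all } a, x, s\}
\end{align*}
with probability at least $1 - \delta$. Then \umts{} satisfies
\begin{align*}
  \BR(n) \leq 2 \delta n + 2 \varepsilon n + \sqrt{(1 + 4 \sigma^2)\, |\Sset|\, \tilde{L}\, n \log n}\,.
\end{align*}
\end{theorem}

The quantities $p$, $\tilde{L}$, $\varepsilon$, and $\delta$ are exactly those of \citet{hong20b}. Since $\sqrt{n} \leq n^{2/3}$, Theorems~\ref{thm:known} and~\ref{thm:uncertain} imply their two bounds in \eqref{eq:original}.

\section{Related Work}
\label{sec:related}

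\paragraph{Latent Bandits.}
\citet{maillard14} introduced the problem with a fixed state. \citet{hong20a} analyzed Thompson sampling for it through the reduction to UCB of \citet{russo14}, and \citet{hong20b} added the sliding window of \citet{garivier11} to handle changes. From this line of argument we keep only the first equality in \eqref{eq:identity}, which is the observation of \citet{russo14}. More recently, \citet{li26} allowed frequent state changes, with regret measured against an oracle that does not see the state.

\paragraph{Non-stationary Bandits.}
The closest work is that of \citet{min23}, who bound regret by the entropy rate of the optimal action process. Treating the $|\Sset|$ greedy policies as arms, their analysis gives Theorem~\ref{thm:known} up to constants and logarithms, so we do not claim that rate as new. Written out in full, this route has four parts:
\begin{enumerate}
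  \item[(i)] a Cauchy--Schwarz inequality over rounds, which introduces the information ratio;
  \item[(ii)] the bound of \citet{russo16} on that ratio, which expands mutual information into KL divergences, compares these with differences of means by Pinsker's or the Donsker--Varadhan inequality, and applies Cauchy--Schwarz over arms;
  \item[(iii)] the chain rule and data processing, which bound the total information by an entropy;
  \item[(iv)] a bound on that entropy in terms of the expected number of switches.
\end{enumerate}
Both proofs need a sub-Gaussian estimate such as \eqref{eq:error}. Ours replaces (i)--(iii) with \eqref{eq:weights}, \eqref{eq:identity}, and \eqref{eq:jensen}, and replaces (iv) with the count \eqref{eq:count}. It also covers \umts{} directly. That algorithm does not choose among $|\Sset|$ fixed policies, so the reduction above does not apply to it as it stands.

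\paragraph{Importance Weights and Maximal Inequalities.}
Our tools are classical. The weights and their second moment come from the analysis of Exp3 \citep{auer02}, and \citet{zimmert19} and \citet{lattimore21} connected analyses of that kind to the information ratio. \citet{liu16} used the inverse posterior probability of the true model to study the sensitivity of Thompson sampling to its prior. Step \eqref{eq:jensen} is the textbook bound on an expected maximum \citep[Section~2.5]{boucheron13}, with nonuniform weights as in \citet{mcallester99}. It is an elementary counterpart of the selection-bias bound of \citet{russo16zou}. Counting sequences by their switches is standard in tracking problems \citep{herbster98}. Our contribution is Proposition~\ref{prop:decomposition}, which lets these tools act on the regret directly.

\section{Conclusions}
\label{sec:conclusions}

Up to model error, the Bayes regret of Thompson sampling in a latent bandit is the expected value of one member of a finite family of martingales, selected by the true state sequence. This gives a short proof of both theorems of \citet{hong20b}, with a better rate. The Markov property enters only in bounding $\E[L]$, so the same argument applies to exact posterior sampling under any other prior over state sequences.

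\appendix

\section{Proofs}
\label{sec:proofs}

If $|\Sset| > n$, the bounds in both theorems exceed $n \geq \BR$. So we assume that $|\Sset| \leq n$.

\subsection{Proof of Lemma~\ref{lem:main}}

A sequence with $k$ segments is specified by $k - 1$ change-points and $k$ states. There are thus at most $n^{2k - 1}$ such sequences, and
\begin{align}
  \sum_{s_{1:n} \in \Sset^n} n^{-2 L(s_{1:n})} \leq \sum_{k = 1}^n \frac{1}{n} = 1\,.
  \label{eq:count}
\end{align}
Fix $\lambda > 0$. For each fixed sequence $s_{1:n}$, let
\begin{align*}
  Z(s_{1:n}) = \sum_{t = 1}^n \Big(\lambda W_t(s_t) Y_t - \frac{v \lambda^2}{2} W_t(s_t)^2\Big)\,.
\end{align*}
The weight $W_t(s_t) \geq 0$ and the first $t - 1$ summands are determined by $(\F_t, B_t, \theta_t)$. So applying \eqref{eq:error} with multiplier $\lambda W_t(s_t)$, for $t = n, \dots, 1$ in turn, gives $\E e^{Z(s_{1:n})} \leq 1$. Now use Jensen's inequality, and bound the term of the true sequence by the sum over all sequences:
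\begin{align}
  \exp \E\big[Z(S_{1:n}) - 2 L \log n\big]
  \leq \E\big[n^{-2 L} e^{Z(S_{1:n})}\big]
  \leq \sum_{s_{1:n} \in \Sset^n} n^{-2 L(s_{1:n})}\, \E e^{Z(s_{1:n})}
  \leq 1\,.
  \label{eq:jensen}
\end{align}
Hence $\E[Z(S_{1:n})] \leq 2 \E[L] \log n$. Since $\E[W_t^2] \leq |\Sset|$ by \eqref{eq:weights}, we get
\begin{align*}
  \sum_{t = 1}^n \E[W_t Y_t] \leq \frac{\lambda v |\Sset| n}{2} + \frac{2 \E[L] \log n}{\lambda}\,.
\end{align*}
The minimum over $\lambda$ is $\sqrt{4 v |\Sset| \E[L] n \log n}$, and $4 v = 1 + 4 \sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:known}}

Here $\theta_t = \theta_*$, so $U_t = \mu_t$ whenever $W_t \neq 0$, and the second sum in Proposition~\ref{prop:decomposition} is zero. Each transition changes the state with probability at most $p$, so $\E[L] \leq \tilde{L}$. Lemma~\ref{lem:main} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:uncertain}}

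Let $D(\theta) = \varepsilon$ for $\theta \in \Theta_\varepsilon$, and $D(\theta) = 1$ otherwise. If $W_t \neq 0$, then $B_t = S_t$, and the triangle inequality through $\bar{\mu}(A_t, X_t, S_t)$ gives $U_t - \mu_t \leq D(\theta_t) + D(\theta_*)$. By \eqref{eq:weights} and \eqref{eq:iid},
\begin{align*}
  \E[W_t (U_t - \mu_t)]
  \leq \E[W_t D(\theta_t)] + \E[W_t D(\theta_*)]
  = 2 \E[D(\theta_*)]
  \leq 2 \varepsilon + 2 \delta\,.
\end{align*}
Proposition~\ref{prop:decomposition} and Lemma~\ref{lem:main} now give the theorem with $\E[L]$ in place of $\tilde{L}$.

It remains to show that $\E[L] \leq \tilde{L}$, which is a fact about the prior alone. Let $Q_s = 1 - P(s \mid s; \phi_*)$, so that $p = \max_s \E[Q_s]$. At this point \citet{hong20b} use $\E[\max_s Q_s] \leq \max_s \E[Q_s]$, but that inequality goes the other way. Their conclusion is still correct, because the chain spends less time in a state that it leaves more readily.

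\begin{lemma}
\label{lem:dirichlet}
Under the prior in Theorem~\ref{thm:uncertain}, $\E[L] \leq 1 + p n$.
\end{lemma}

\begin{proof}
Assume that $|\Sset| \geq 2$, since otherwise $L = 1$. Let $N_s = \sum_{t < n} \ind{S_t = s}$. Conditioning each transition on $(S_t, \phi_*)$ gives $\E[L] = 1 + \sum_s \E[Q_s N_s]$. As $\E[Q_s] \leq p$ and $\sum_s N_s < n$, it suffices to show that $\operatorname{Cov}(Q_s, N_s) \leq 0$ for each $s$.

In a Dirichlet vector, any coordinate is independent of the relative proportions of the others. So $Q_s$ is independent of the collection formed by $S_1$, the other rows of $\phi_*$, and the exit distribution $(P(s' \mid s; \phi_*) / Q_s)_{s' \neq s}$. Generate the chain, run forever, in two stages. First use this collection to draw the states of the successive segments and the lengths of the segments outside $s$. Then give the $i$-th segment in $s$ the geometric length $\min\{j \geq 1 : V_{i, j} \leq Q_s\}$, where the $V_{i, j}$ are fresh independent uniform variables on $[0, 1]$.

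Decrease $Q_s$ with everything else fixed. The segments in $s$ can only lengthen, so each round spent outside $s$ can only be postponed, and $N_s$ can only grow. Thus $g(q) = \E[N_s \mid Q_s = q]$ is non-increasing, and
\begin{align*}
  \operatorname{Cov}(Q_s, N_s) = \E\big[(Q_s - \E[Q_s]) \, (g(Q_s) - g(\E[Q_s]))\big] \leq 0\,.
\end{align*}
This proves the lemma, and with it Theorem~\ref{thm:uncertain}.
\end{proof}

\end{document}
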